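\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title[Short proofs for sampling-based optimization]{Short Proofs of the Convergence Rates for Sampling-Based Zero-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short, self-contained proofs of the convergence theorems behind X.~Zhang's sampling-based optimization algorithm. The main one is a total variation bound of order $N^{-1/2}$ for an SDE whose drift is a ratio of two Monte Carlo averages. We compare fluxes instead of drifts, with three consequences: (i) only the variance of a sample mean has to be estimated; (ii) no entropy inequality or lower bound for a density is needed; and (iii) the law of the exact sampler, previously an external input, is the zero-variance case of the same estimate. We also obtain the convergence of Gibbs samples to the minimizer, with the endpoint exponent, from one rescaling.
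\end{abstract}

\maketitle

\section{Introduction}

Zero-order optimization seeks the minimum of a function $U$ on $\R^d$ from its values alone. One approach is to draw points from the Gibbs measure $\mu_\theta\propto\e^{-\theta U}$ and keep the best. In \cite{Z}, Zhang draws these points with a finite-time SDE whose drift is computed by Monte Carlo. The analysis there has two parts:
\begin{itemize}
\item \textbf{Optimization error:} rates for exact samples \cite[Theorems 2.3, 2.8, 2.11 and Corollary 2.9]{Z}.
\item \textbf{Sampling error:} a rate for the Monte Carlo SDE \cite[Theorem 3.2]{Z}.
\end{itemize}
No statement in \cite{Z} is labelled as the main theorem. We take it to be Theorem 3.2, which concerns the proposed sampler and has the most demanding proof, and we reprove the first group as well. Two statements in that group are false as printed: one has a misprinted constant, and the other omits a moment condition and two parameters of its constant. We prove the corrected statements and give counterexamples to the printed ones in Remarks \ref{R1} and \ref{R2}.

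\subsection{Intuitive Foundation}
Suppose that $U$ is comparable to $|x|^m$ near its minimizer $0$. The substitution $x=\theta^{-1/m}y$ removes $\theta$ from the comparison integrals, so a sample should lie at distance of order $\theta^{-1/m}$ from $0$. This is the scaling of Laplace's method; see \cite{Hw,Br}. Applied directly to the moments, it replaces the tail integrals and the auxiliary radius in the proof of \cite[Theorem 2.11]{Z}, and it reaches the exponent $1/m$ excluded there. Likewise, the rates in the number of samples follow by rescaling the tail of a minimum, as in extreme value theory \cite{dH}. Both devices are classical.

\subsection{Sampling with a Monte Carlo Drift}
Let $\sigma\in C^1([0,1])$ satisfy $\sigma_0=1$, $\sigma_1=0$ and $\sigma'<0$. Fix $\varepsilon,\gamma,\lambda>0$, and for $t\in[0,1)$ put
\[
\beta_t:=1-\sigma_t,\qquad v_t:=\sigma_t(\varepsilon\beta_t+\gamma\sigma_t).
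\]
Write $g_t$ and $k_t$ for the densities of $\mathcal N(0,v_tI_d)$ and $\mathcal N(0,\lambda v_tI_d)$. The target is a probability density $f$ vanishing outside the ball $B_K$. Define
\[
\phi_t(x):=\int g_t(x-\beta_tz)f(z)\dif z,\qquad
j_t(x):=\int z\,g_t(x-\beta_tz)f(z)\dif z.
\]
For independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, set
\[
z_i:=x-\sqrt{\lambda v_t}\,\xi_i,\qquad
w_i:=\frac{g_t(x-\beta_tz_i)f(z_i)}{k_t(x-z_i)}.
\]
Since $z_i$ has density $k_t(x-\cdot)$, the averages
\begin{equation}\label{MC}
\hat\phi_t(x):=\frac1N\sum_{i=1}^Nw_i,\qquad
\hat\jmath_t(x):=\frac1N\sum_{i=1}^Nw_iz_i
\end{equation}
have means $\phi_t(x)$ and $j_t(x)$. Consider the SDE
\begin{equation}\label{SDE}
\mathrm dX_t=\frac{\beta_t'}{\sigma_t}\big(a_t(X_t)-X_t\big)\dif t+\sqrt{\varepsilon\beta_t'}\dif W_t,
\qquad X_0\sim\mathcal N(0,\gamma I_d),
\end{equation}
where $X_0$, the Brownian motion $W$ and the $\xi_i$ are independent. Let $\mu_t$ be the law of $X_t$ for $a=j/\phi$, and let $\mu_t^N$ be its law for $a=\hat\jmath/\hat\phi$. In both cases $|a|\le K$. Where all the weights vanish we set $a=0$; any measurable choice with $|a|\le K$ would do.

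These are the exact and approximate samplers of \cite[Theorem 3.2]{Z}. In the notation used there, $z_i=x-\tau_t\sigma_t\xi_i$ and $w_i=\lambda^{d/2}\mathcal H_t(x,\xi_i)$.

\begin{theorem}\label{Main}
Let $d\ge3$, $0<\varepsilon\le\gamma$ and $\lambda\ge3/2$, and put $\Lambda:=2\pi\lambda^2/(\lambda-1)$. For all $N\ge1$ and $t\in(0,1)$,
\[
\|\mu_t^N-\mu_t\|_{\var}\le
\frac{\sqrt6\,K(\Lambda\gamma)^{d/4}\,\e^{3K^2/(\varepsilon\sigma_t)}}{\sqrt{\varepsilon(d-2)N}}\,\|f\|_{L^2}.
\]
\end{theorem}

Theorem 3.2 of \cite{Z} is this inequality for $\lambda\ge9$, with $\sqrt8$ in place of $\sqrt6$ and $9\pi\lambda/4$ in place of $\Lambda$. It follows because $\Lambda\le9\pi\lambda/4$ for such $\lambda$.

\subsection{Comparing Fluxes}
The proof in \cite{Z}, the only earlier one we know, first imports the identity $\mu_t=\phi_t\dif x$ from \cite{Z0}, where it comes from the theory of Fokker--Planck equations. Pinsker's inequality and an entropy formula then reduce the problem to the mean square error of the ratio $\hat\jmath/\hat\phi$. Estimating that ratio leaves $\phi$ in a denominator, which must in turn be bounded from below.

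We use instead that the density $q$ of \eqref{SDE} is driven by the flux $aq$, and that
\begin{equation}\label{key}
aq-j=a(q-\hat\phi)+(\hat\jmath-j).
\end{equation}
The ratio now enters only through $|a|\le K$. Gronwall's lemma absorbs the first term, and the second is the error of an ordinary sample mean.

The tools are standard. Describing the marginals of an It\^o process by its averaged drift is the idea of Gy\"ongy's theorem \cite{Gy} and of stochastic interpolants \cite{ABV}. For stability in terms of drifts, see \cite{BRS}. Our weighted $L^2$ estimate is a dual form of the parabolic energy inequality. It is related to the $\chi^2$ estimates of Lee, Lu and Tan \cite{LLT}, who use the exact marginal as the weight where we use a Gaussian. Wang and Zhang \cite{WZ} also combine a backward equation with the unbiasedness of numerator and denominator. They obtain a Monte Carlo error $O(1/N)$ for Schr\"odinger--F\"ollmer samplers, assuming a smooth density ratio that is bounded below.

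\subsection{Organization and Notations}
Section \ref{S2} treats the optimization error. Section \ref{S3}, which is independent of it, proves Theorem \ref{Main}. We use the following conventions.
\begin{itemize}
\item $B_r$ is the open ball of radius $r$ about $0$, and unmarked integrals are over $\R^d$.
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $\Gamma$ is the Gamma function.
\item $\|\nu\|_{\var}:=\sup_{|\psi|\le1}|\nu(\psi)|$. This dominates $\sup_A|\nu(A)|$, so Theorem \ref{Main} holds for both usual normalizations of total variation.
\end{itemize}

\section{Convergence rates for optimization by exact sampling}\label{S2}

We begin with a lemma that gives both asymptotic rates in $N$.

\begin{lemma}\label{Lmin}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with values in a bounded interval $[0,b]$, and put $F(r):=\PP(Y_1<r)$. If $\liminf_{r\downarrow0}r^{-\alpha}F(r)\ge c$ for some $\alpha,c>0$, then for $p\ge1$,
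\[
\limsup_{N\to\infty}N^{1/\alpha}\big\|\min_{n\le N}Y_n\big\|_p\le\Gamma(1+p/\alpha)^{1/p}c^{-1/\alpha}.
\]
\end{lemma}

\begin{proof}
Since $\PP(\min_{n\le N}Y_n\ge r)=(1-F(r))^N\le\e^{-NF(r)}$,
\[
N^{p/\alpha}\,\E\min_{n\le N}Y_n^p\le\int_0^{bN^{1/\alpha}}ps^{p-1}\e^{-NF(sN^{-1/\alpha})}\dif s.
\]
By monotonicity, $F(r)\ge c'r^\alpha$ on $(0,b]$ for some $c'>0$, so the integrand is at most $ps^{p-1}\e^{-c's^\alpha}$. The reverse Fatou lemma bounds the upper limit by $\int_0^\infty ps^{p-1}\e^{-cs^\alpha}\dif s=\Gamma(1+p/\alpha)c^{-p/\alpha}$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.3]{Z}}]
Let $X_1,X_2,\dots$ be i.i.d.\ with a density $f$ that has bounded Hessian and attains its maximum $f^*$ at $x^*$. Put $\kappa_f:=\sup_{x,\,|\omega|=1}\big(-\omega\cdot\nabla^2f(x)\omega\big)$. For $p\ge1$,
\[
\limsup_{N\to\infty}N^{2/d}\big\|f^*-\max_{n\le N}f(X_n)\big\|_p\le
\frac{\Gamma(1+2p/d)^{1/p}\,\Gamma(1+d/2)^{2/d}\,\kappa_f}{2\pi(f^*)^{2/d}}.
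\]
\end{theorem}

\begin{proof}
Taylor's formula gives $f^*-f(x)\le\kappa_f|x-x^*|^2/2$, and $\kappa_f>0$ because $f$ is not constant. Thus $f>f^*-r$ on a ball of volume $(2\pi r/\kappa_f)^{d/2}/\Gamma(1+d/2)$. Apply Lemma \ref{Lmin} to $Y_n=f^*-f(X_n)$, with $\alpha=d/2$ and $c=f^*(2\pi/\kappa_f)^{d/2}/\Gamma(1+d/2)$.
\end{proof}

For the rest of this section, $U:\R^d\to[0,\infty]$ is measurable with $0<\int\e^{-\theta U}<\infty$, and $X_1^\theta,X_2^\theta,\dots$ are i.i.d.\ with law $\mu_\theta\propto\e^{-\theta U}$. Given a number $U_*$ with $U\ge U_*$ a.e., set
\[
F_\theta(r):=\mu_\theta\{U-U_*<r\},\qquad
\mathcal E_{N,\theta}:=1-\exp\big(U_*-\min_{n\le N}U(X_n^\theta)\big).
\]

\begin{theorem}[{\cite[Theorem 2.8]{Z}}]
For $p\ge1$ and $r>0$,
\begin{equation}\label{E1}
\|\mathcal E_{N,\theta}\|_p\le r+\e^{-NF_\theta(r)/p}.
\end{equation}
If $F_\theta(r/\theta)\ge\kappa r^\alpha$ on $[0,1]$ for some $\kappa,\alpha>0$, then
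\begin{equation}\label{E2}
\limsup_{N\to\infty}N^{1/\alpha}\|\mathcal E_{N,\theta}\|_p\le\frac{\Gamma(1+p/\alpha)^{1/p}}{\kappa^{1/\alpha}\theta}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\mathcal E_{N,\theta}\le r+\mathbf 1_A$, where $A$ is the event that all $N$ samples miss $\{U-U_*<r\}$. Since $\PP(A)\le\e^{-NF_\theta(r)}$, this gives \eqref{E1}. For \eqref{E2}, apply Lemma \ref{Lmin} with $c=\kappa\theta^\alpha$ to $Y_n=1-\e^{U_*-U(X_n^\theta)}$, for which $F\ge F_\theta$.
\end{proof}

\begin{remark}\label{R1}
The power $1/p$ in \eqref{E2} appears in the proof in \cite{Z} but not in the statement. For $p=1$ or $p\ge\alpha$, \eqref{E2} implies the printed bound. For $1<p<\alpha$, the printed bound is smaller and is false. Indeed, take $d=\theta=1$ and $\Phi(r)=\int_0^r\alpha s^{\alpha-1}\e^s\dif s$. Let $U=\Phi^{-1}$ on $[0,\Phi(1)]$ and $U=\infty$ elsewhere, with $U_*=0$. Then $F_1(r)=r^\alpha$ on $[0,1]$, so $\PP(N^{1/\alpha}\mathcal E_{N,1}>s)\to\e^{-s^\alpha}$. By Fatou's lemma, \eqref{E2} is an equality with $\kappa=1$.
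\end{remark}

\begin{corollary}[{\cite[Corollary 2.9]{Z}}]
Let $0\le\kappa_0<\kappa_1$, $m>0$ and $R\in(0,\infty]$. Suppose that $U(x)=\infty$ for $|x-x_*|>R$, and that
\begin{equation}\label{growth}
\kappa_0|x-x_*|^m\le U(x)-U_*\le\kappa_1|x-x_*|^m
\end{equation}
for $|x-x_*|<R$. Then for $p\ge1$ and $\theta\ge d/(m\kappa_1R^m)$,
\[
\|\mathcal E_{N,\theta}\|_p\le\frac d{m\theta}+\e^{-N(\kappa_0/\kappa_1)^{d/m}/(2p)}.
\]
\end{corollary}

\begin{proof}
The case $\kappa_0=0$ is trivial, so let $\kappa_0>0$, $x_*=0$ and $\alpha=d/m$. Inversion in the unit sphere and the inequality $2\log(1/s)\le1/s-s$ for $s=|y|^m\le1$ give
\[
\int_{|y|>1}\e^{-\alpha|y|^m}\dif y=\int_{B_1}\e^{-\alpha|y|^{-m}}|y|^{-2d}\dif y\le\int_{B_1}\e^{-\alpha|y|^m}\dif y.
\]
(This is the classical fact that the median of a Gamma law is at most its mean.) Define $b\le R$ by $\theta\kappa_1b^m=\alpha$. Substituting $x=by$,
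\[
F_\theta(\alpha/\theta)\ge\mu_\theta(B_b)\ge
\frac{\int_{B_1}\e^{-\alpha|y|^m}\dif y}{\int\e^{-\alpha(\kappa_0/\kappa_1)|y|^m}\dif y}
\ge\frac12\Big(\frac{\kappa_0}{\kappa_1}\Big)^{\alpha}.
\]
Now take $r=\alpha/\theta$ in \eqref{E1}.
\end{proof}

The two limits recorded in \cite[Corollary 2.9]{Z} also follow from \eqref{E1}. For $N\to\infty$, use that $F_\theta(r)>0$ for all $r>0$. For $\theta\to\infty$ and $\kappa_0>0$, use $1-F_\theta(2r)\le\e^{-(\theta-1)r}/F_1(r)\to0$.

We next turn from the values of $U$ to the position of a sample.

\begin{theorem}[{cf.\ \cite[Theorem 2.11]{Z}}]\label{Tpos}
Let $p,m,\kappa_0,\kappa_1,\kappa_2>0$ and $\delta\in(0,\infty]$. Suppose that \eqref{growth} holds for $|x-x_*|\le\delta$, that $U-U_*\ge\kappa_2$ elsewhere, and that
\[
\int_{|x-x_*|>\delta}|x-x_*|^p\,\e^{U_*-U(x)}\dif x\le M<\infty.
\]
There is $C=C(d,m,p,\kappa_0,\kappa_1,\kappa_2,\delta,M)$ such that
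\[
\E|X_1^\theta-x_*|^p\le C\theta^{-p/m},\qquad\theta\ge1.
\]
\end{theorem}

\begin{proof}
Assume $x_*=0$ and $U_*=0$. Substituting $x=\theta^{-1/m}y$ on $B_\delta$, we get
\begin{align*}
\int|x|^p\e^{-\theta U}\dif x&\le\theta^{-(d+p)/m}\int|y|^p\e^{-\kappa_0|y|^m}\dif y+M\e^{-(\theta-1)\kappa_2},\\
\int\e^{-\theta U}\dif x&\ge\theta^{-d/m}\int_{B_\delta}\e^{-\kappa_1|y|^m}\dif y.
\end{align*}
Divide, and note that $\theta^{(d+p)/m}\e^{-(\theta-1)\kappa_2}$ is bounded for $\theta\ge1$.
\end{proof}

\begin{remark}\label{R2}
The rate in \cite{Z} is $\theta^{-\alpha p}$ with $\alpha<1/m$. The statement there omits the moment condition and the dependence of $C$ on $M$ and $\delta$, although the constant in its proof involves both. Neither can be removed.
\begin{itemize}
\item Change $|x|^m$ to the constant $\delta^m$ on a unit ball, and move this ball to infinity. The other parameters stay fixed, while $\E|X_1^1|^p\to\infty$.
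\item Take $U=|x|^m$ for $|x|\le\delta$ and $U=\max(1,|x|^m)$ elsewhere. The other parameters can be fixed, while $\lim_{\delta\to0}\mu_\theta(B_{1/2})\le1/2$ for every $\theta$.
\end{itemize}
If \eqref{growth} holds globally, as in the introduction of \cite{Z}, take $\delta=\infty$ and $M=0$.
\end{remark}

\section{Convergence rate for sampling via SDE}\label{S3}

We return to \eqref{SDE}. For $t\in[0,1)$ and a scalar or vector function $h$, put
\[
\rho_t:=\frac{\beta_t}{\varepsilon\sigma_t},\qquad
\|h\|_{(t)}^2:=\int\frac{|h(x)|^2}{g_t(x)}\dif x.
\]
Then $\rho_t'=\beta_t'/(\varepsilon\sigma_t^2)$, and $\int|h|\le\|h\|_{(t)}$ by the Cauchy--Schwarz inequality.

For $a\equiv0$, the solution of \eqref{SDE} is
\[
G_t=\sigma_t\Big(X_0+\int_0^t\sigma_s^{-1}\sqrt{\varepsilon\beta_s'}\dif W_s\Big),
\]
which has density $g_t$. For a constant $a\equiv z$, it is $G_t+\beta_tz$. For any Borel $a$ with $|a|\le K$, Girsanov's theorem \cite[Sections 3.5 and 5.3]{KS} gives a weak solution, unique in law. On $[0,t]$, its law has density $\exp(M_t-\langle M\rangle_t/2)$ relative to that of $G$, where $M_t=\int_0^t\sqrt{\rho_s'}\,a_s(G_s)\cdot\mathrm dW_s$. Since $\langle M\rangle_t\le K^2\rho_t$, this density has second moment at most $\e^{K^2\rho_t}$. Hence $X_t$ has a density $q_t$, and
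\begin{equation}\label{apriori}
\|q_t\|_{(t)}^2\le\e^{K^2\rho_t},\qquad\|\phi_t\|_{(t)}^2\le\e^{K^2\rho_t}.
\end{equation}
The second bound follows from the first by averaging over $a\equiv z$. We use \eqref{apriori} only to know that the quantities below are finite.

\begin{lemma}\label{Lflux}
Let $a,\hat\phi,\hat\jmath$ be jointly measurable random functions of $(t,x)$, independent of $(X_0,W)$, with $|a|\le K$, $a\hat\phi=\hat\jmath$ and $\E\hat\jmath=j$. Suppose that for a continuous function $V$ on $[0,1)$,
\begin{equation}\label{var}
\E\|\hat\phi_t-\phi_t\|_{(t)}^2\le V_t,\qquad\E\|\hat\jmath_t-j_t\|_{(t)}^2\le K^2V_t.
\end{equation}
Then the solution of \eqref{SDE} satisfies
\[
\|\mathrm{Law}(X_t)-\phi_t\dif x\|_{\var}^2\le3K^2\e^{4K^2\rho_t}\int_0^tV_s\dif\rho_s,\qquad t\in[0,1).
\]
\end{lemma}

\begin{proof}
Let $q_t$ be the density of $X_t$ given $(a,\hat\phi,\hat\jmath)$, so that $X_t$ has density $\E q_t$. Fix $t$ and $\psi\in C_c^\infty(\R^d)$ with $\int\psi^2g_t\le1$. For $s\le t$, let $u_s(x):=\E[\psi(G_t)\mid G_s=x]$. This is a rescaled Gaussian convolution of $\psi$. It is $C^{1,2}$, has bounded gradient and solves the backward equation of $G$. It\^o's isometry gives
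\begin{equation}\label{iso}
\int_0^t\varepsilon\beta_s'\int|\nabla u_s|^2g_s\dif x\dif s=\E\psi(G_t)^2-\E u_0(G_0)^2\le1,
\end{equation}
and It\^o's formula for $u_s(X_s)$ gives
\[
\int\psi q_t\dif x=\int u_0g_0\dif x+\int_0^t\frac{\beta_s'}{\sigma_s}\int\nabla u_s\cdot a_sq_s\dif x\dif s.
\]
Taking $a\equiv z$ and integrating against $f(z)\dif z$ yields the same identity with $(\phi,j)$ in place of $(q,aq)$. Subtracting and using \eqref{key}, we obtain
\begin{equation}\label{dual}
\int\psi(q_t-\phi_t)\dif x=\int_0^t\frac{\beta_s'}{\sigma_s}\int\nabla u_s\cdot h_s\dif x\dif s,
\qquad h:=a(q-\hat\phi)+(\hat\jmath-j).
\end{equation}
Apply the Cauchy--Schwarz inequality and \eqref{iso} to \eqref{dual} and to its expectation. The supremum over $\psi$ gives
\[
\|q_t-\phi_t\|_{(t)}^2\le\int_0^t\|h_s\|_{(s)}^2\dif\rho_s,\qquad
\|\E q_t-\phi_t\|_{(t)}^2\le\int_0^t\|\E h_s\|_{(s)}^2\dif\rho_s.
\]
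Set
\[
I_t:=K^2\int_0^t\big(\E\|q_s-\hat\phi_s\|_{(s)}^2+V_s\big)\dif\rho_s,
\]
which is finite by \eqref{apriori} and \eqref{var}. Since $|a|\le K$ and $\E\hat\jmath=j$, the last two inequalities imply
\[
\E\|q_t-\phi_t\|_{(t)}^2\le2I_t,\qquad\|\E q_t-\phi_t\|_{(t)}^2\le I_t.
\]
The first bound and \eqref{var} give $\E\|q_s-\hat\phi_s\|_{(s)}^2\le4I_s+2V_s$ for every $s$, so
\[
I_t\le K^2\int_0^t(4I_s+3V_s)\dif\rho_s.
\]
Gronwall's lemma and the second bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Lemma \ref{Lflux} with $(\hat\phi,\hat\jmath,V)=(\phi,j,0)$ shows that $\mu_t=\phi_t\dif x$. We now apply it to the averages \eqref{MC}, assuming as we may that $f\in L^2$. They are unbiased means of $N$ independent terms, and $|w_iz_i|\le Kw_i$. Thus \eqref{var} holds as soon as $NV_t$ is at least
\[
\E\|w_1\|_{(t)}^2=\int f(z)^2\int\frac{g_t(x-\beta_tz)^2}{g_t(x)\,k_t(x-z)}\dif x\dif z.
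\]
We have the two Gaussian identities
\[
\frac{g_t(x-y)^2}{g_t(x)}=\e^{|y|^2/v_t}g_t(x-2y),\qquad
\int\frac{g_t(x-y)}{k_t(x)}\dif x=(\Lambda v_t)^{d/2}\e^{|y|^2/(2(\lambda-1)v_t)}.
\]
For $|z|\le K$ and $\lambda\ge3/2$, the inner integral therefore equals
\[
(\Lambda v_t)^{d/2}\exp\Big(\Big[\beta_t^2+\frac{(2\beta_t-1)^2}{2(\lambda-1)}\Big]\frac{|z|^2}{v_t}\Big)\le(\Lambda v_t)^{d/2}\e^{2K^2/v_t}.
\]
Since $\varepsilon\sigma_t\le v_t\le\gamma\sigma_t$, we can take
\[
V_t=N^{-1}(\Lambda\gamma\sigma_t)^{d/2}\,\e^{2K^2/(\varepsilon\sigma_t)}\|f\|_{L^2}^2.
\]
Finally, $\sigma$ is decreasing, $\rho_t\le1/(\varepsilon\sigma_t)$, and
\[
\int_0^t\sigma_s^{d/2}\dif\rho_s=\frac1\varepsilon\int_{\sigma_t}^1r^{d/2-2}\dif r\le\frac2{\varepsilon(d-2)}.
\]
Lemma \ref{Lflux} now yields
\[
\|\mu_t^N-\mu_t\|_{\var}^2\le\frac{6K^2(\Lambda\gamma)^{d/2}}{\varepsilon(d-2)N}\,\e^{6K^2/(\varepsilon\sigma_t)}\|f\|_{L^2}^2.\qedhere
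\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABV} M.~S. Albergo, N.~M. Boffi and E. Vanden-Eijnden, Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

\bibitem{BRS} V.~I. Bogachev, M. R\"ockner and S.~V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \textit{J. Funct. Anal.}, \textbf{271} (2016), 1262--1300.

\bibitem{Br} P. Bras, Convergence rates of Gibbs measures with degenerate minimum. arXiv:2101.11557.

\bibitem{Gy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \textit{Probab. Theory Related Fields}, \textbf{71} (1986), 501--516.

\bibitem{dH} L. de Haan, Estimation of the minimum of a function using order statistics. \textit{J. Amer. Statist. Assoc.}, \textbf{76} (1981), 467--469.

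\bibitem{Hw} C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures. \textit{Ann. Probab.}, \textbf{8} (1980), 1177--1182.

\bibitem{KS} I. Karatzas and S.~E. Shreve, \textit{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.

\bibitem{LLT} H. Lee, J. Lu and Y. Tan, Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227.

\bibitem{WZ} Xiaojie Wang and Xiaoyan Zhang, Total variation error bounds for Schr\"odinger--F\"ollmer samplers. arXiv:2611.12447.

\bibitem{Z0} Xicheng Zhang, Stochastic transport maps in diffusion models and sampling. arXiv:2503.20573.

\bibitem{Z} Xicheng Zhang, Sampling-based zero-order optimization algorithms. arXiv:2509.18201.

\end{thebibliography}

\end{document}
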